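\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\bY}{Y^{\leftarrow}}

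\title{A Short Proof of the Convergence Rates for\\
Offline Deep $Q^*$ Estimation with Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In offline reinforcement learning, the optimal action-value function $Q^*$ can be
estimated by fitting conditional diffusion models to the reward and the next state and
then minimizing the resulting Bellman residual over ReLU networks. Chen, Jiao, Kang, Yang
and Zhong proved convergence rates for this estimator, together with a lower bound. We
give a short proof of their results for the same estimator, with the same rates, powers of
the logarithm and dependence on the discount factor. Two of their four assumptions on the
densities are not needed. The main simplification is in score approximation. A covariance
identity shows that a small relative error in the density causes a small mean square error
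in the score. We may therefore replace the density by a piecewise polynomial, whose score
is given by one closed formula at all times. This formula contains so few nonlinear
operations that a standard approximation theorem can be applied to each of them. No
derivative estimate for the score, expansion of the Gaussian kernel, boundary analysis or
separate construction for small and large times is required.
\end{abstract}

\section{Introduction}

In offline reinforcement learning (RL), decisions must be learned from a fixed batch of
transitions. The basic statistical target is the optimal action-value function $Q^*$. It
is the fixed point of the optimal Bellman operator, which is determined by the conditional
laws of the reward and the next state. \citet{CJKYZ} estimate these two laws by diffusion
models, insert them into the Bellman operator, and minimize the empirical residual over
deep networks. Their analysis covers every stage, including the Monte Carlo training loss
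and the discretized sampler.

Most of that analysis is spent on approximating the score $\nabla p_t/p_t$ by a ReLU
network. The denominator is very small outside the support of the data, and the numerator
and denominator are approximated separately, in absolute error. This leads to pointwise
bounds on $p_t$ and its derivatives, localized Taylor expansions of the Gaussian kernel, a
separate treatment of the boundary, and two networks for two ranges of time. It also
requires extra smoothness near the boundary and in the conditioning variable.

Two observations remove these steps. First, \emph{the posterior mean of the noise is
stable under relative perturbations of the prior}. Thus the density need only be
approximated at time zero, where it is bounded below. Second, \emph{the nonlinear part of
the score uses only a small part of the parameter budget}. At resolution $1/N$, with a
response of dimension $d$ and a covariate of dimension $d_w\ge2$, the network may have
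about $N^{d+d_w}$ parameters. Given its coefficients, the score of a piecewise polynomial
is a formula with only $O(N^d)$ univariate operations. Each may use about $N$ parameters,
which is enough for any prescribed polynomial accuracy.

\subsection{Contribution}

\begin{itemize}
\item We construct the score network in one step for all times
(Lemmas~\ref{lem:stab} and~\ref{lem:approx}). It has logarithmic depth and polynomially
bounded weights, and it needs only H\"older continuity and a positive lower bound on the
density.
\item We prove the main results of \citet{CJKYZ}, their Theorems 4.5--4.7, summarized in
their Theorem 1.1. Their Assumptions 4.3 and 4.4 are dropped. Besides textbook
inequalities, we use only time reversal, Girsanov's theorem, and the standard
approximation and entropy bounds for ReLU networks. No result on score approximation or
score estimation is quoted.
\end{itemize}

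\begin{theorem}[Informal]
Let the reward and transition densities be $\alpha$-H\"older and bounded below, and let
$d_x$ and $d_a$ be the state and action dimensions. With $n$ observations for value
learning and enough for the diffusion models, the Bellman residual risk of the estimator
is $\widetilde O(n^{-2\alpha/(d_x+d_a+2\alpha)})$. With $\widetilde n$ observations in
total, it is $\widetilde O(\widetilde n^{-2\alpha/(2d_x+d_a+2\alpha)})$. Under
concentrability, the square roots of these rates bound the $L^2$ error for $Q^*$. Every
estimator has worst-case $L^2$ error $\gtrsim\widetilde n^{-\alpha/(d_x+d_a+2\alpha)}$.
\end{theorem}

\subsection{Related Work}

\paragraph{Deep RL.}
The estimator and the statements in Section~\ref{sec:main} are due to \citet{CJKYZ}. A
version for maximum entropy RL appears in \citet{Cheng}. Our passage from the residual to
the value error is the argument of \citet{ChenJiang}, in the form for continuous actions
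given by \citet{CJKYZ}. The lower bound applies the method of \citet{Assouad} to a
symmetric variant of their reward perturbations.

\paragraph{Diffusion models.}
\citet{Oko} introduced the strategy of diffusing a spline basis and truncating the
denominator of the score; they also approximate reciprocals on a geometric partition, as
we do. \citet{Fu} and \citet{Tang} treat conditional densities, the latter with one
network for each dyadic time interval. \citet{Fan} dispense with extra boundary smoothness
within a much longer analysis of factorizable densities. \citet{Steph} shorten the theory
by combining regularity theorems for the score with generic approximation results. Their
theorem concerns the Wasserstein distance, other density classes, and many tanh networks.
\citet{Dai} build a diffusion sampler from an explicit density estimate. Our use of
Girsanov's theorem follows \citet{ChenChewi}.

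The closest argument is that of \citet{GaoJiao}. They also replace the density by a
piecewise polynomial and use truncated Gaussian moments, and we do not claim these two
ideas. They bound the time-integrated cost of the replacement by a Kullback--Leibler
divergence. They use the moments at small noise levels and join this construction to a
second one, based on holomorphic extension of the denoiser, at larger levels. Their result
on the cube is for unconditional densities of smoothness greater than two and a different
training loss. Here one formula serves all noise levels and all $\alpha>0$, so the
analytic construction and the joining step are absent. The replacement is justified at
each fixed time by one identity, and the piecewise polynomial need not be normalized.

\subsection{Outlines}

Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:method} recalls the
estimator. Section~\ref{sec:theory} states the results and Section~\ref{sec:end}
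concludes. The Appendix contains all proofs.

\section{Preliminaries}\label{sec:pre}

\subsection{Markov Decision Process}

States $x$ lie in $[0,1]^{d_x}$ and actions $a$ in $[0,1]^{d_a}$. Write $w=(x,a)$ and
$d_w=d_x+d_a\ge2$. The reward has law $\cR(\cdot|w)$ on $[0,R_{\max}]$, the next state has
law $\cP(\cdot|w)$, and $\gamma\in[0,1)$ is the discount factor. Put
$V=R_{\max}/(1-\gamma)$ and $M_Q(x)=\sup_aQ(x,a)$. The operator
\[
\cT^*Q(w)=\int r\,\cR(dr|w)+\gamma\int M_Q(x')\,\cP(dx'|w)
\]
is a $\gamma$-contraction in the supremum norm and preserves the bound $|Q|\le V$. Its
fixed point $Q^*$ takes values in $[0,V]$.

We observe three independent batches of i.i.d.\ transitions, of sizes $n_r$, $n_x$ and
$n$. In each, the state--action pair $W$ has law $\mu$. The residual risk is
$\cL(Q)=\|\cT^*Q-Q\|_{L^2(\mu)}^2$. Since $\cL(Q^*)=0$, this is also the excess risk.

\subsection{Diffusion Models}

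We treat the two conditional laws together. Let $Y\in K=[0,b]^d$ have density $p(y|w)$
given $W=w$, and suppose that $n_0$ copies of $(Y,W)$ are observed. The triple $(d,b,n_0)$
is $(1,R_{\max},n_r)$ for rewards and $(d_x,1,n_x)$ for transitions.

\paragraph{Forward Process.}
Let $dY_t=-2Y_t\,dt+2\,dB_t$ with $Y_0=Y$. At a fixed time,
\[
Y_t=\mu_tY+\sigma_tZ,\qquad \mu_t=e^{-2t},\qquad \sigma_t^2=1-\mu_t^2,
\]
where $Z$ is standard Gaussian and independent of $(Y,W)$. Let $p_t(\cdot|w)$ be the
conditional density of $Y_t$. Differentiating the Gaussian kernel gives the identity
behind denoising score matching \citep{Vincent}:
\begin{equation}\label{eq:score}
s^*(t,y,w):=\nabla_y\log p_t(y|w)=-\sigma_t^{-1}\,\E[Z\mid Y_t=y,\,W=w].
\end{equation}

\paragraph{Backward Process.}
Given $W=w$, the process $\bY_u=Y_{T-u}$, $u<T$, solves \citep{HP}
\begin{equation}\label{eq:reverse}
d\bY_u=\big[2\bY_u+4s^*(T-u,\bY_u,w)\big]du+2\,dB'_u
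\end{equation}
for a Brownian motion $B'$.

\subsection{Deep Neural Networks}

A network is an alternating composition of affine maps and the coordinatewise ReLU
$u\mapsto u_+$. We write $\cD$ for its depth, $\cW$ for its width, $\cS$ for its size (the
number of nonzero parameters), and $\cB$ for a bound on the absolute values of its
parameters. After idle neurons are deleted, the width is at most the size.

The identity $u=u_+-(-u)_+$ carries a value through a layer. With it, two networks can be
composed with size at most twice the sum of their sizes. Networks can also be run in
parallel, at an extra cost of $O(\cD)$ parameters per output. The projection $\clip_I$
onto an interval $I$ is a network of constant size. We write $\clip_L$ for
$\clip_{[-L,L]}$, applied to each coordinate.

\subsection{Notations}

The $\alpha$-H\"older norm of a function is the largest of the supremum norms of its
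derivatives of order at most $k=\lceil\alpha\rceil-1$ and the $(\alpha-k)$-H\"older
seminorms of those of order $k$. We write $\|\cdot\|$ for the Euclidean norm, $\phi$ for
the standard Gaussian density in any dimension, and $\cN(\Theta,\delta)$ for the
$\delta$-covering number of $\Theta$, by default in the supremum norm.

All statements are for sufficiently large sample sizes. Constants in $\lesssim$, $\asymp$
and $O(\cdot)$ may depend on the dimensions, $R_{\max}$, the constants in
Assumption~\ref{as:density} and the tuning constants. They do not depend on $\gamma$ or on
the sample sizes. The symbol $\widetilde O$ hides logarithms. Minimizers are taken to be
measurable.

\section{Method}\label{sec:method}

This section recalls the estimator of \citet{CJKYZ} with their tuning. As usual, the
constant factors in the network budgets are taken large enough.

\subsection{Optimal Bellman Operator Learning}

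Set
\[
\bar d=d+d_w,\qquad N=\lfloor n_0^{1/(\bar d+2\alpha)}\rfloor+1,\qquad
T_1=N^{-2\alpha/(\alpha\wedge1)},\qquad T=\alpha\log N .
\]

\paragraph{Score Estimation.}
The class $\cG$ consists of the networks
$s:[T_1,T-T_1]\times\R^d\times[0,1]^{d_w}\to\R^d$ within the budgets
\[
\cD\asymp\log^4N,\qquad \cW\asymp N^{\bar d}\log^7N,\qquad
\cS\asymp N^{\bar d}\log^9N,\qquad \log\cB\asymp\log^4N
\]
that satisfy $s(t,y,w)=s(t,\clip_{C_0}y,w)$ and $\|s(t,y,w)\|_\infty\le C_1/\sigma_t$.
Here $C_0$ and $C_1$ are large multiples of $\sqrt{\log N}$. For $\xi=(Y,W)$ and
$\omega=(t,Z)$, with $t$ uniform on $[T_1,T-T_1]$ and independent of everything else, let
\[
\ell_s(\xi,\omega)=\|s(t,\mu_tY+\sigma_tZ,W)+Z/\sigma_t\|^2 .
\]
Given the data $\xi_1,\dots,\xi_{n_0}$ and independent copies
$\omega_1,\dots,\omega_{m_0}$ of $\omega$, the estimator $\widehat s$ minimizes
\[
\widehat L(s)=\frac1{n_0m_0}\sum_{i,j}\ell_s(\xi_i,\omega_j),\qquad s\in\cG .
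\]

\paragraph{EM Discretization.}
Replace $s^*$ by $\widehat s$ in \eqref{eq:reverse}. Run the Euler--Maruyama scheme on a
grid $T_1=u_0<u_1<\dots$ of $[T_1,T-T_1]$ with mesh $\Delta$, starting from a standard
Gaussian, and project the output onto $K$. Call its law $\widehat p(\cdot|w)$. In the two
applications this defines $\widehat\cR$ and $\widehat\cP$.

Let $\Lambda\ge1$ be a Lipschitz constant in $(t,y)$ common to all of $\cG$, for instance
$\sqrt{d(d+1)}\,\cB^{\cD+1}\cW^{\cD}$. We require
\begin{equation}\label{eq:tuning}
N^{\bar d+4\alpha}T_1^{-2}\lesssim m_0\le N^{O(1)},\qquad
\Delta\lesssim N^{-2\alpha}\Lambda^{-2}.
\end{equation}
\citet[Theorem 4.1, Lemma 4.4 and Remark 4.3]{CJKYZ} take
$m_0\asymp N^{\bar d+12\alpha}T_1^{-2}$ and a finer mesh, so their choices are covered.

\subsection{Value Function Learning}

At each $w$, draw $m$ independent samples $\widehat R_j\sim\widehat\cR(\cdot|w)$ and $m$
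independent samples $\widehat X_j\sim\widehat\cP(\cdot|w)$. Use the same samples for every
$Q$ in
\[
\widehat\cT^*Q(w)=\frac1m\sum_{j=1}^m\big[\widehat R_j+\gamma M_Q(\widehat X_j)\big].
\]
Put $\kappa_n=n^{d_w/(d_w+2\alpha)}$. The class $\cQ$ consists of the networks bounded by
$V$ within the budgets
\[
\cD\asymp\log n,\qquad \cW\asymp\kappa_n\log^3n,\qquad
\cS\asymp\kappa_n\log^5n,\qquad \cB\asymp\kappa_n .
\]
Let $\|f\|_n^2=n^{-1}\sum_if(W_i)^2$, the sum running over the third batch. The estimator
$\widehat Q$ minimizes $\|\widehat\cT^*Q-Q\|_n$ over $\cQ$.

\section{Theoretical Analysis}\label{sec:theory}

The learned operator enters the analysis only through
$\Gamma(w)=\sup_{Q\in\cQ}|\widehat\cT^*Q(w)-\cT^*Q(w)|$.

\begin{lemma}[Error decomposition]\label{lem:dec}
For every realization of the samples,
\[
\cL(\widehat Q)\le\underbrace{16\|\Gamma\|_n^2}_{\textup{I}}
+\underbrace{\sup_{Q\in\cQ}\big(\cL(Q)-2\|\cT^*Q-Q\|_n^2\big)
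+16\inf_{Q\in\cQ}\|Q-Q^*\|_\infty^2}_{\textup{II}} .
\]
\end{lemma}

The next two subsections bound Parts I and II under a single assumption, which combines
Assumptions 4.1 and 4.2 of \citet{CJKYZ}.

\begin{assumption}[Conditional densities]\label{as:density}
On $K\times[0,1]^{d_w}$, each of the two conditional densities satisfies
$0<B_l\le p\le B_u$ and has $\alpha$-H\"older norm at most $\Sigma$, where $\alpha>0$.
\end{assumption}

\subsection{Error Bound for Optimal Bellman Operator Learning}

For a bounded function $q$ that vanishes outside $K$, define
\begin{equation}\label{eq:GH}
G(y)=\int q\Big(\frac{y-\sigma_tz}{\mu_t}\Big)\phi(z)\,dz,\qquad
H(y)=\int z\,q\Big(\frac{y-\sigma_tz}{\mu_t}\Big)\phi(z)\,dz .
\end{equation}
If $q=p(\cdot|w)$, then $H/G=-\sigma_ts^*$. The first lemma controls the effect of
changing $q$.

\begin{lemma}[Stability]\label{lem:stab}
Fix $t>0$ and condition on $W=w$. Suppose that $|q/p(\cdot|w)-1|\le\varepsilon\le1/2$
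almost everywhere on $K$. Then $G\ge\mu_t^dp_t(\cdot|w)/2$ and
\[
\E\,\big\|H(Y_t)/G(Y_t)-\E[Z\mid Y_t]\big\|^2\le4d\varepsilon^2 .
\]
\end{lemma}

\begin{lemma}[Approximation Error]\label{lem:approx}
Under Assumption~\ref{as:density}, there is a network $s_0\in\cG$ with depth $O(\log N)$,
size $O(N^{\bar d}\log N)$ and weights $N^{O(1)}$ such that, for all $t\in[T_1,T-T_1]$ and
all $w$,
\[
\int\|s_0(t,y,w)-s^*(t,y,w)\|^2\,p_t(y|w)\,dy\lesssim N^{-2\alpha}/\sigma_t^2 .
\]
\end{lemma}

Write $\cE(s)=\E\|(s-s^*)(t,\mu_tY+\sigma_tZ,W)\|^2$, with $t$ uniform as before, and
write $\cE_w(s)$ for the same expectation given $W=w$.

\begin{theorem}[Score estimation]\label{thm:score}
Under Assumption~\ref{as:density}, $\E\,\cE(\widehat s)\lesssim N^{-2\alpha}\log^{18}N$.
\end{theorem}

\begin{theorem}[Conditional laws]\label{thm:tv}
Under Assumption~\ref{as:density},
\[
\E\int\TV^2\big(\widehat p(\cdot|w),p(\cdot|w)\big)\,\mu(dw)
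\lesssim n_0^{-\frac{2\alpha}{d+d_w+2\alpha}}\log^{19}n_0 .
\]
\end{theorem}

\begin{remark}
The power $19$ reflects only the size of $\cG$, which we kept in order to treat the
original estimator. If the budgets are reduced to those of Lemma~\ref{lem:approx}, the
entropy in \eqref{eq:entG} becomes $O(N^{\bar d}\log^3N)$, and the same proof gives
$\log^5n_0$.
\end{remark}

\begin{theorem}[Operator error]\label{thm:operator}
Under Assumption~\ref{as:density}, $\E\|\Gamma\|_n^2\lesssim\varepsilon_{\rm op}$, where
\begin{align*}
\varepsilon_{\rm op}={}&R_{\max}^2\,n_r^{-\frac{2\alpha}{1+d_x+d_a+2\alpha}}\log^{19}n_r
+V^2n_x^{-\frac{2\alpha}{2d_x+d_a+2\alpha}}\log^{19}n_x\\
&+V^2n^{\frac{d_x+d_a}{d_x+d_a+2\alpha}}\,\frac{\log^6n\,(\log m+\log n)}{m}.
\end{align*}
\end{theorem}

\subsection{Error Bound for Value Function Learning}

The function $Q^*$ inherits the smoothness of the densities. Hence Part II has the usual
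rate of nonparametric regression, with no Bellman completeness condition.

\begin{theorem}[Value stage]\label{thm:value}
Under Assumption~\ref{as:density}, the expectation of Part~\textup{II} is
$\lesssim V^2n^{-\frac{2\alpha}{d_x+d_a+2\alpha}}\log^7n$.
\end{theorem}

\subsection{Main Results}\label{sec:main}

The next three theorems carry the same numbers as in \citet{CJKYZ}. Recall that
$V=R_{\max}/(1-\gamma)$, and let $\widetilde n=n+n_r+n_x$.

\begin{theorem}[Residual risk]\label{thm:main}
Under Assumption~\ref{as:density},
\[
\E\big[\cL(\widehat Q)-\cL(Q^*)\big]\lesssim\varepsilon_{\rm op}
+V^2n^{-\frac{2\alpha}{d_x+d_a+2\alpha}}\log^7n .
\]
If $m\gtrsim n$, this has two consequences.
\begin{enumerate}
\item If
$n_r\gtrsim(1-\gamma)^{\frac{1+d_w+2\alpha}{\alpha}}n^{\frac{1+d_w+2\alpha}{d_w+2\alpha}}$
and $n_x\gtrsim n^{\frac{d_x+d_w+2\alpha}{d_w+2\alpha}}$, then
$\E\,\cL(\widehat Q)\lesssim V^2n^{-\frac{2\alpha}{d_x+d_a+2\alpha}}\log^{19}n$.
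\item If $n$, $n_r$ and $n_x$ are fixed positive fractions of $\widetilde n$, then
$\E\,\cL(\widehat Q)\lesssim
V^2\widetilde n^{-\frac{2\alpha}{2d_x+d_a+2\alpha}}\log^{19}\widetilde n$.
\end{enumerate}
\end{theorem}

To pass to the value error, fix a class $\mathfrak M$ of target laws for the state--action
pair. For $\delta>0$ and $Q\in\cQ$, let $\pi_{Q,\delta}(\cdot|x)$ be uniform on the
actions at which $(Q\vee Q^*)(x,\cdot)$ is within $\delta$ of its maximum. This set has
positive measure by continuity. For a law $\nu$, let $\nu^{Q,\delta}$ be the law of
$(X',A')$ when $W\sim\nu$, $X'\sim\cP(\cdot|W)$ and $A'\sim\pi_{Q,\delta}(\cdot|X')$. Let
$\mathfrak M_\delta$ be the closure of $\mathfrak M$ under the maps
$\nu\mapsto\nu^{Q,\delta}$, $Q\in\cQ$.

\begin{assumption}[Concentrability]\label{as:conc}
For each $\delta>0$, every member of $\mathfrak M_\delta$ has a density with respect to
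$\mu$ that is bounded by a constant $C_\delta$.
\end{assumption}

\begin{theorem}[Value error]\label{thm:L2}
Under Assumptions~\ref{as:density} and~\ref{as:conc}, for $\rho\in\mathfrak M$ and
$\delta>0$,
\[
\E\|\widehat Q-Q^*\|_{L^2(\rho)}\le
\frac{\sqrt{C_\delta}}{1-\gamma}\,\E\|\widehat Q-\cT^*\widehat Q\|_{L^2(\mu)}
+\frac{\gamma\delta}{1-\gamma}.
\]
In case 1 of Theorem~\ref{thm:main} take $\delta=n^{-\alpha/(d_x+d_a+2\alpha)}$, and in
case 2 take $\delta=\widetilde n^{-\alpha/(2d_x+d_a+2\alpha)}$. If
$C_\delta\le\widetilde C$ for these choices, the error is at most a constant times,
respectively,
\[
\frac{R_{\max}\sqrt{\widetilde C}}{(1-\gamma)^2}\,
n^{-\frac{\alpha}{d_x+d_a+2\alpha}}\log^{\frac{19}2}n
\qquad\text{and}\qquad
\frac{R_{\max}\sqrt{\widetilde C}}{(1-\gamma)^2}\,
\widetilde n^{-\frac{\alpha}{2d_x+d_a+2\alpha}}\log^{\frac{19}2}\widetilde n .
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
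Let $\mathfrak E_\alpha$ be the class of models satisfying Assumption~\ref{as:density}.
Suppose that it is nonempty and that $B_l<1/R_{\max}<B_u\wedge\Sigma$. If $\mu=\rho$ is
uniform, then
\[
\inf_{\widetilde Q}\ \sup_{\mathsf M\in\mathfrak E_\alpha}
\E_{\mathsf M}\|\widetilde Q-Q^*_{\mathsf M}\|_{L^2(\rho)}
\gtrsim\widetilde n^{-\frac{\alpha}{d_x+d_a+2\alpha}},
\]
where $\widetilde Q$ ranges over all estimators, possibly randomized, based on the three
batches.
\end{theorem}

\begin{remark}
The condition on the constants is tacit in \citet{CJKYZ}, and it is necessary. If it
fails, then either the class is empty or every reward law in it is uniform. In the latter
case $Q^*$ is a known constant.
\end{remark}

\section{Conclusion}\label{sec:end}

The rates of \citet{CJKYZ} follow from a stability identity for posterior means, one
closed formula for the score, and standard estimates. Extra smoothness at the boundary or
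in the conditioning variable plays no role. Three limitations of the original results
remain: the Euler mesh is very fine, the value rates need concentrability uniformly as
$\delta\to0$, and the upper and lower bounds in $\widetilde n$ have different exponents.

\appendix
\section*{Appendix}

Appendices~\ref{app:score}--\ref{app:main} follow the order of Section~\ref{sec:theory}.
Appendix~\ref{app:aux} states the three quoted results (Lemmas~\ref{lem:SH},
\ref{lem:cover} and~\ref{lem:girsanov}) and proves the maximal inequalities used for all
statistical errors (Lemma~\ref{lem:emp}).

\section{Bounds on the Score Function}\label{app:score}

\subsection{Proof of Lemma~\ref{lem:stab}}

Suppress $w$, and put $\vartheta=q(Y)/p(Y)$ and $\zeta=\E[Z\mid Y_t]$. The pair $(Y_t,Z)$
has density $\mu_t^{-d}p((y-\sigma_tz)/\mu_t)\phi(z)$. Therefore
\[
G(Y_t)=\mu_t^dp_t(Y_t)\,\E[\vartheta\mid Y_t],\qquad
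H(Y_t)=\mu_t^dp_t(Y_t)\,\E[Z\vartheta\mid Y_t].
\]
Since $\vartheta\ge1/2$, the bound on $G$ follows. Since $\E[Z-\zeta\mid Y_t]=0$,
\[
\frac{H(Y_t)}{G(Y_t)}-\zeta
=\frac{\E[(Z-\zeta)(\vartheta-1)\mid Y_t]}{\E[\vartheta\mid Y_t]}.
\]
The right side has mean square at most
$4\varepsilon^2\,\E\|Z-\zeta\|^2\le4d\varepsilon^2$. \qed

\subsection{Approximating Formulas via ReLU Neural Networks}

Let $\Phi_k(u)=\int_{-\infty}^uz^k\phi(z)\,dz$. A \emph{gate} is one of the following
functions on $\R$: the ReLU; $\Phi_k$ with $0\le k\le\lceil\alpha\rceil+1$; or
$f\circ\clip_I$, where $(f,I)$ is one of
\[
\big(e^{-2u},[0,T]\big),\quad \big(u^2,[-N^c,N^c]\big),\quad
\big(u^{-1},[N^{-c},N^c]\big),\quad \big(u^{-1/2},[N^{-c},N^c]\big),
\]
and $0<c=O(1)$ may vary from gate to gate.

A \emph{formula} is a composition of $O(1)$ layers. Each layer is either an affine map
with coefficients bounded by $N^{O(1)}$ or applies a gate to each coordinate. The
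\emph{length} of a formula is its number of gates and nonzero coefficients. Formulas can
carry and clip values. They also multiply numbers bounded by $N^{O(1)}$ exactly, by the
identity $4uv=(u+v)^2-(u-v)^2$, as in \citet{Yarotsky}.

\begin{lemma}\label{lem:formula}
A formula of length $J\le N^{O(1)}$ can be approximated within $N^{-\alpha}$, uniformly
over all inputs and in each output coordinate, by a network with depth $O(\log N)$, size
$O(JN\log^2N)$ and weights $N^{O(1)}$.
\end{lemma}

\begin{proof}
Fix $A>0$. We first approximate each gate on all of $\R$ within $O(N^{-A})$. The ReLU is
exact. By the Gaussian tail, we may replace $\Phi_k$ by $\Phi_k\circ\clip_{\log N}$. For
the two negative powers, divide $I$ into $O(\log N)$ intervals $I_i=[a_i,a_{i+1}]$ with
$a_{i+1}\le2a_i$, and write
\[
f(\clip_Iu)=f(a_0)+\sum_i\big[f(\clip_{I_i}u)-f(a_i)\big].
\]
It remains to approximate $\Phi_k$ on $[-\log N,\log N]$, $e^{-2u}$ on $[0,T]$, $u^2$ on
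$[-N^c,N^c]$, and the negative powers on each $I_i$.

Rescale the interval to $[0,1]$. In every case the $j$th derivative is then at most
$C_jN^{c_1}$ for all $j\ge0$, with an exponent $c_1$ \emph{independent of $j$}. Indeed, in
the first two cases the derivatives are bounded and rescaling contributes $O(\log^jN)$. In
the third the function is quadratic. In the last,
$a_i^j|f^{(j)}|\le C_jf(a_i)\le C_jN^c$ on $I_i$. Lemma~\ref{lem:SH}, in dimension one
with smoothness $A+c_1$, now gives error $O(N^{-A})$ with depth $O(\log N)$ and size
$O(N\log N)$. Increasing $A$ by one absorbs the sum over $i$. So each gate costs
$O(N\log^2N)$ parameters.

Substitute these networks for the gates. The exact layers are $N^{O(1)}$-Lipschitz, and
there are $O(1)$ of them. By induction over the layers, the output changes by
$O(N^{c_2-A})$, where $c_2$ does not depend on $A$. Take $A=c_2+\alpha+1$.
\end{proof}

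\subsection{Proof of Lemma~\ref{lem:approx}}

\paragraph{Interpolation.}
Partition $K$ into $N^d$ equal cubes. On each, take the tensor Lagrange basis of degree
$\lceil\alpha\rceil$ in every variable, with equally spaced nodes, and extend it by zero.
This gives $O(N^d)$ functions $e_\nu$ with nodes $y_\nu$ and $\sum_\nu|e_\nu|\lesssim1$.
Each $e_\nu$ is a product of $d$ factors $P(y_i)\mathbf 1\{l\le y_i<l'\}$, where $P$ is a
polynomial of degree $\lceil\alpha\rceil$ with coefficients $N^{O(1)}$. On each cube the
interpolation reproduces the Taylor polynomial of $p(\cdot|w)$, so its error is
$O(N^{-\alpha})$.

By Lemma~\ref{lem:SH}, each function $w\mapsto p(y_\nu|w)$ is within $O(N^{-\alpha})$ of a
network $g_\nu$ with depth $O(\log N)$, size $O(N^{d_w}\log N)$ and bounded weights. Put
\[
q(y|w)=\sum_\nu g_\nu(w)e_\nu(y).
\]
Since $p\ge B_l$, we have $|q/p-1|\lesssim N^{-\alpha}$ almost everywhere on $K$,
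uniformly in $w$. Define $G$ and $H$ from $q(\cdot|w)$ by \eqref{eq:GH}.

\paragraph{Truncation.}
Let $L=b+\sqrt{12\alpha\log N}$ and $\eta=N^{-(6+2d)\alpha}$, and set
\[
F(t,y,w)=\clip_L\Big(\frac{H}{G\vee\eta}\,(\clip_Ly)\Big).
\]
Fix $t$, condition on $W=w$, and again put $\zeta=\E[Z\mid Y_t]$. Consider the event
\[
\Omega=\{\|Y_t\|_\infty\le L,\ \|\zeta\|_\infty\le L,\ G(Y_t)\ge\eta\}.
\]
Each of the first two conditions fails with probability at most $2dN^{-6\alpha}$. This
holds because $\|Y_t\|_\infty\le b+\|Z\|_\infty$ and, by Jensen's inequality,
$\E e^{\lambda\zeta_i}\le e^{\lambda^2/2}$ for all $\lambda$. As $\mu_t\ge N^{-2\alpha}$,
Lemma~\ref{lem:stab} shows that $G<\eta$ implies $p_t<2N^{-6\alpha}$. Integrating over
$[-L,L]^d$ gives $\mathbb P(\Omega^c)\lesssim L^dN^{-6\alpha}$.

On $\Omega$, the vector $F(t,Y_t,w)$ is the projection of $H(Y_t)/G(Y_t)$ onto a cube
containing $\zeta$, so it is at least as close to $\zeta$. Use Lemma~\ref{lem:stab} there.
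On $\Omega^c$, use the Cauchy--Schwarz inequality and $\E\|F-\zeta\|^4\lesssim L^4$. This
yields
\begin{equation}\label{eq:F}
\E\|F(t,Y_t,w)-\zeta\|^2\lesssim N^{-2\alpha}+L^{2+d/2}N^{-3\alpha}\lesssim N^{-2\alpha}.
\end{equation}

\paragraph{The formula.}
We claim that $-F/\sigma_t$ is a formula of length $O(N^d)$ in the inputs $t$, $\clip_Ly$
and $(g_\nu(w))_\nu$. We may assume $\|y\|_\infty\le L$. The numbers
\[
\mu_t=e^{-2t},\qquad \mu_t^{-1},\qquad \sigma_t^{-1}=(1-\mu_t^2)^{-1/2},\qquad
\sigma_t=(1-\mu_t^2)\,\sigma_t^{-1}
\]
are at most $N^{O(1)}$ on $[T_1,T]$ and are computed by $O(1)$ gates. Next, $G$ and each
coordinate of $H$ are sums over $\nu$ of $g_\nu(w)$ times a product of $d$ integrals
\[
\int_{(y_i-\mu_tl')/\sigma_t}^{(y_i-\mu_tl)/\sigma_t}
z^j\,P\Big(\frac{y_i-\sigma_tz}{\mu_t}\Big)\phi(z)\,dz,\qquad j\in\{0,1\}.
\]
Expand $P$ in powers of $z$. The integral becomes a polynomial of bounded degree, with
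coefficients $N^{O(1)}$, in $y_i$, $\sigma_t$, $\mu_t^{-1}$ and the values of the $\Phi_k$
at the two limits. All these numbers, and the limits themselves, are bounded by
$N^{O(1)}$. So each $\nu$ contributes length $O(1)$. Finally, $G\lesssim1$, so
$1/(G\vee\eta)$ is a gate applied to $G$. Multiplying by $H$, clipping, and multiplying by
$-\sigma_t^{-1}$ proves the claim.

Apply Lemma~\ref{lem:formula}, and feed the resulting network with $t$, $\clip_Ly$ and the
networks $g_\nu(w)$. This defines $s_0$, with
$\|s_0+F/\sigma_t\|_\infty\le N^{-\alpha}$. Its depth is $O(\log N)$ and its weights are
$N^{O(1)}$. Since $d_w\ge2$, its size is
\[
O\big(N^d\cdot N^{d_w}\log N+N^d\cdot N\log^2N\big)=O(N^{\bar d}\log N).
\]
It depends on $y$ only through $\clip_Ly$, and $\|s_0\|_\infty\le(L+1)/\sigma_t$. Hence
$s_0\in\cG$. The error bound follows from \eqref{eq:score} and \eqref{eq:F}. \qed

\subsection{Proof of Theorem~\ref{thm:score}}

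We center the loss at $s_0$, which avoids any pointwise bound on $s^*$. Since
$\sigma_t^{-2}\le1+1/(4t)$ and $\log(T/T_1)\lesssim T$, we have
$\E\,\sigma_t^{-2}\lesssim1$ for uniform $t$. Thus $\cE(s_0)\lesssim N^{-2\alpha}$ by
Lemma~\ref{lem:approx}.

Let $U(\omega)=C(\log N+\|Z\|^2)/\sigma_t^2$ with $C$ large. For $s,s'\in\cG$,
\begin{equation}\label{eq:env}
0\le\ell_s\le U,\qquad
|\ell_s-\ell_{s'}|\le2\sqrt U\,\|(s-s')(t,\mu_tY+\sigma_tZ,W)\|\le U\|s-s'\|_\infty .
\end{equation}
Moreover, $\E U\lesssim\log N$ and $\E U^2\lesssim T_1^{-2}\log^2N$. Members of $\cG$ are
determined by their values on a box of side $O(\log N)$. Rescaling this box and using
Lemma~\ref{lem:cover}, we get
\begin{equation}\label{eq:entG}
h:=1+\log\cN\big(\cG,1/(n_0\vee m_0)\big)\lesssim N^{\bar d}\log^{17}N .
\end{equation}

Let $P$ and $P_{n_0}$ be the true and empirical laws of $\xi$, and define
\[
f_s(\xi)=\E_\omega[\ell_s-\ell_{s_0}]+2\cE(s_0).
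\]
By \eqref{eq:score} and Pythagoras' theorem, $\E\ell_s-\cE(s)$ does not depend on $s$.
Hence $Pf_s=\cE(s)+\cE(s_0)$. By \eqref{eq:env} and the Cauchy--Schwarz inequality in
$\omega$,
\[
Pf_s^2\le8\,\E U\cdot\E\|s-s_0\|^2+8\cE(s_0)^2\lesssim\log N\cdot Pf_s .
\]
So Lemma~\ref{lem:emp}(b) applies with $B\asymp\log N$, and
\[
\E\,\cE(\widehat s)\le\E\,Pf_{\widehat s}\le2\,\E\,P_{n_0}f_{\widehat s}+O(h\log N/n_0).
\]
Because $\widehat L(\widehat s)\le\widehat L(s_0)$,
\[
P_{n_0}f_{\widehat s}\le2\cE(s_0)+2\sup_{s\in\cG}|\widehat L(s)-P_{n_0}\E_\omega\ell_s| .
\]
Given the data, $\widehat L(s)$ is an average of $m_0$ i.i.d.\ terms with envelope $U$.
Lemma~\ref{lem:emp}(a) bounds the supremum, and we obtain
\[
\E\,\cE(\widehat s)\lesssim N^{-2\alpha}+\frac{h\log N}{n_0}
+\frac{\log N}{T_1}\sqrt{\frac h{m_0}}\lesssim N^{-2\alpha}\log^{18}N
\]
from $n_0\asymp N^{\bar d+2\alpha}$, \eqref{eq:tuning} and \eqref{eq:entG}. \qed

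\section{Bounds on Optimal Bellman Operator Learning}

\subsection{Proof of Theorem~\ref{thm:tv}}

Fix $\widehat s$ and $w$, and suppress $w$ in the densities. Let $\check p$ be the law of
the sampler before projection. Projection onto $K$ leaves $p$ unchanged, so
$\TV(\widehat p,p)\le\TV(\check p,p_{T_1})+\TV(p_{T_1},p)$.

\paragraph{Sampling error.}
The Euler iterates are the grid values of the diffusion whose drift along a path $y$ is
$2y_{u_k}+4\widehat s(T-u_k,y_{u_k},w)$ for $u\in[u_k,u_{k+1})$. This drift has linear
growth. So does the drift in \eqref{eq:reverse} on $[T_1,T-T_1]$, because
$s^*=(\mu_t\E[Y\mid Y_t=y]-y)/\sigma_t^2$ and $Y$ is bounded. Since $\widehat s$ is
$\Lambda$-Lipschitz, the two drifts differ along $\bY$ by at most
\[
4\|(\widehat s-s^*)(T-u,\bY_u,w)\|+6\Lambda\big(\Delta+\|\bY_u-\bY_{u_k}\|\big).
\]
We have $\E\|\bY_u-\bY_{u_k}\|^2\lesssim\Delta$, because
$Y_{t+\tau}=\mu_\tau Y_t+\sigma_\tau Z'$ with $Z'$ standard Gaussian and
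$\E\|Y_t\|^2\lesssim1$. For the initial laws, convexity gives, at $t=T-T_1$,
\[
\KL(p_t\|\phi)\le\tfrac12\big[\mu_t^2\,\E\|Y\|^2+d(\sigma_t^2-1-\log\sigma_t^2)\big]
\lesssim e^{-4T}.
\]
Pinsker's inequality, data processing and Lemma~\ref{lem:girsanov} now yield
\[
\TV^2(\check p,p_{T_1})\lesssim e^{-4T}+T\cE_w(\widehat s)+T\Lambda^2\Delta
\lesssim\big(\cE_w(\widehat s)+N^{-2\alpha}\big)\log N .
\]

\paragraph{Early stopping.}
Let $t=T_1$. Given $Z=z$, the variable $Y_t$ has density $\mu_t^{-d}p(y')\ge p(y')$ at
$y$, where $y'=(y-\sigma_tz)/\mu_t$. Its total variation distance from $p$ is therefore at
most $\int_K(p(y)-p(y'))_+\,dy$.

For $y\in K$ we have $\|y'-y\|\le r:=C\sigma_t(1+\|z\|)$, since $1-\mu_t\le\sigma_t^2$.
Where $y'\in K$, the integrand is $O(r^{\alpha\wedge1})$. The remaining points lie within
$r$ of the boundary of $K$, so they have volume $O(r\wedge1)=O(r^{\alpha\wedge1})$.
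Averaging over $z$ gives
\[
\TV^2(p_{T_1},p)\lesssim T_1^{\alpha\wedge1}=N^{-2\alpha}.
\]
Add the two bounds, integrate over $w$, and apply Theorem~\ref{thm:score}. \qed

\subsection{Proof of Theorem~\ref{thm:operator}}

Give $\cQ$ the metric $\|Q-Q'\|_\infty/V$. By Lemma~\ref{lem:cover}, its entropy at radius
$1/k$ satisfies
\begin{equation}\label{eq:entQ}
h_k:=1+\log\cN(\cQ,1/k)\lesssim\kappa_n\log^6n\,(\log n+\log k).
\end{equation}
Condition on the learned laws and on the third batch. At a point $w=W_i$, which we
suppress in the kernels,
\begin{align*}
\Gamma(w)\le{}&R_{\max}\TV(\widehat\cR,\cR)+2V\,\TV(\widehat\cP,\cP)\\
&+\Big|\frac1m\sum_j\widehat R_j-\int r\,d\widehat\cR\Big|
+\sup_{Q\in\cQ}\Big|\frac1m\sum_jM_Q(\widehat X_j)-\int M_Q\,d\widehat\cP\Big| .
\end{align*}
The third term has mean square at most $R_{\max}^2/m$. Since $|M_Q|\le V$ and
$|M_Q-M_{Q'}|\le\|Q-Q'\|_\infty$, the fourth has mean square $O(V^2h_m/m)$ by
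Lemma~\ref{lem:emp}(a). Finally, $W_i\sim\mu$ is independent of the learned laws, so
Theorem~\ref{thm:tv} bounds the mean squares of the first two terms. \qed

\section{Bounds on Value Function Learning}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
The functions $f_Q=(\cT^*Q-Q)^2$ satisfy $0\le f_Q\le4V^2$ and
$|f_Q-f_{Q'}|\le8V\|Q-Q'\|_\infty$. Apply Lemma~\ref{lem:emp}(b) with $B=8V^2$. By
\eqref{eq:entQ}, the supremum in Part II has expectation
$O(V^2h_n/n)=O(V^2n^{-2\alpha/(d_w+2\alpha)}\log^7n)$.

Let $p_R$ and $p_X$ be the reward and transition densities. The Bellman equation reads
\[
Q^*(w)=\int r\,p_R(r|w)\,dr+\gamma\int M_{Q^*}(x')\,p_X(x'|w)\,dx' .
\]
Differentiation under the integrals shows that the $\alpha$-H\"older norm of $Q^*$ is at
most $\Sigma(R_{\max}^2/2+V)\lesssim V$. Apply Lemma~\ref{lem:SH} at resolution
$\lceil n^{1/(d_w+2\alpha)}\rceil$ and clip the output to $[0,V]$. The resulting network
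has depth $O(\log n)$, size $O(\kappa_n\log n)$ and weights $O(V)$. It belongs to $\cQ$
for large $n$, and it is within $O(Vn^{-\alpha/(d_w+2\alpha)})$ of $Q^*$.
\end{proof}

\section{Main Results}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
For any $Q\in\cQ$, the definitions of $\Gamma$ and $\widehat Q$ give
\[
\|\cT^*\widehat Q-\widehat Q\|_n
\le\|\widehat\cT^*Q-Q\|_n+\|\Gamma\|_n
\le\|\cT^*Q-Q\|_n+2\|\Gamma\|_n
\le2\|Q-Q^*\|_\infty+2\|\Gamma\|_n .
\]
The last step uses that $\cT^*$ is a contraction fixing $Q^*$. Hence
$2\|\cT^*\widehat Q-\widehat Q\|_n^2\le16\|Q-Q^*\|_\infty^2+16\|\Gamma\|_n^2$. Add
$\cL(\widehat Q)-2\|\cT^*\widehat Q-\widehat Q\|_n^2$ to both sides and bound it on the
right by the supremum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Lemma~\ref{lem:dec} with Theorems~\ref{thm:operator} and~\ref{thm:value}. If
$m\gtrsim n$, the last term of $\varepsilon_{\rm op}$ is
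$O(V^2n^{-2\alpha/(d_w+2\alpha)}\log^7n)$. In case 1, substitute the lower bounds on $n_r$
and $n_x$, using that $u^{-c}\log^{19}u$ decreases for large $u$ when $c>0$. In case 2,
the transition term dominates because $d_x\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:L2}]
Fix $Q\in\cQ$. For $a$ in the support of $\pi_{Q,\delta}(\cdot|x)$,
\[
(M_Q\vee M_{Q^*})(x)\le(Q\vee Q^*)(x,a)+\delta,\qquad
(M_Q\wedge M_{Q^*})(x)\ge(Q\wedge Q^*)(x,a).
\]
Subtracting gives $|M_Q-M_{Q^*}|(x)\le|Q-Q^*|(x,a)+\delta$. Let
$e=\sup_{\nu\in\mathfrak M_\delta}\|Q-Q^*\|_{L^2(\nu)}$, which is finite. For
$\nu\in\mathfrak M_\delta$, Jensen's inequality gives
\[
\|\cT^*Q-\cT^*Q^*\|_{L^2(\nu)}
\le\gamma\big(\|Q-Q^*\|_{L^2(\nu^{Q,\delta})}+\delta\big)\le\gamma(e+\delta).
\]
Since $Q-Q^*=(Q-\cT^*Q)+(\cT^*Q-\cT^*Q^*)$, it follows that
\[
e\le\sqrt{C_\delta}\,\|Q-\cT^*Q\|_{L^2(\mu)}+\gamma(e+\delta).
\]
Solve for $e$ and take $Q=\widehat Q$. The two rates follow from Theorem~\ref{thm:main}
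and $\E\,\cL(\widehat Q)^{1/2}\le(\E\,\cL(\widehat Q))^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $R=R_{\max}$ and $J=\lceil\widetilde n^{1/(d_w+2\alpha)}\rceil$. Choose a nonzero
$\psi\in C_c^\infty((0,1)^{d_w})$ that is odd under the reflection $a_1\mapsto1-a_1$ of the
first action coordinate. For signs $v=(v_j)$ indexed by $j\in\{0,\dots,J-1\}^{d_w}$, set
\[
f_v(w)=cJ^{-\alpha}\sum_jv_j\psi(Jw-j).
\]
The summands are supported in disjoint cells of side $1/J$. In model $v$, the next state
is uniform and independent of the reward, and the reward has density
\[
p_v(r|w)=R^{-1}+12R^{-3}(r-R/2)f_v(w),\qquad 0\le r\le R .
\]
The derivatives of $f_v$ of order $k$ are $O(cJ^{k-\alpha})$, so its $\alpha$-H\"older norm
is $O(c)$. For small $c$, the density $p_v$ therefore satisfies
Assumption~\ref{as:density}. After a smooth cutoff of $r-R/2$, it even satisfies the
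H\"older bound on the whole space. The uniform transition density satisfies the assumption
as soon as any transition density does.

The mean reward is $R/2+f_v$. By the symmetry of $\psi$, changing a sign does not change
the set of values of $f_v(x,\cdot)$. Thus $\beta=\int\max_af_v(x,a)\,dx$ does not depend
on $v$, and the Bellman equation is solved by
\[
Q_v^*=f_v+\frac{R/2+\gamma\beta}{1-\gamma}.
\]

Let $\mathbb P_v$ be the joint law of the data and of any independent randomization.
Suppose that $v$ and $v'$ differ only at $j$. Bounding the divergence of one observation
by its $\chi^2$ divergence gives
\[
\KL(\mathbb P_v\|\mathbb P_{v'})\lesssim\widetilde n\int(f_v-f_{v'})^2\,dw
\lesssim c^2\,\widetilde nJ^{-2\alpha-d_w}\le c^2 .
\]
Hence $\TV(\mathbb P_v,\mathbb P_{v'})\le1/2$ for small $c$. Let $A_{v,j}$ be the $L^1$
norm of $\widetilde Q-Q_v^*$ on cell $j$. By the triangle inequality,
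$A_{v,j}+A_{v',j}\ge2cJ^{-\alpha-d_w}\|\psi\|_1$. Integration against
$\mathbb P_v\wedge\mathbb P_{v'}$, which has mass at least $1/2$, gives
\[
\E_vA_{v,j}+\E_{v'}A_{v',j}\ge cJ^{-\alpha-d_w}\|\psi\|_1 .
\]
Average over $v$ and sum over the $J^{d_w}$ cells. For some $v$,
\[
\E_v\|\widetilde Q-Q_v^*\|_{L^2(\rho)}\ge\E_v\|\widetilde Q-Q_v^*\|_{L^1(\rho)}
\ge\tfrac12cJ^{-\alpha}\|\psi\|_1\gtrsim\widetilde n^{-\frac{\alpha}{d_w+2\alpha}}.
\qedhere
\]
\end{proof}

\section{Auxiliary Results}\label{app:aux}

\begin{lemma}[Theorem 5 of \citealp{SH}]\label{lem:SH}
Let $f:[0,1]^k\to\R$ have $\beta$-H\"older norm at most $A$, where $\beta>0$, and let
$N\ge2$. There is a network with depth $O(\log N)$, size $O(N^k\log N)$ and weights at
most $1\vee A$ that is within $O(AN^{-\beta})$ of $f$ on $[0,1]^k$. The constants depend
only on $k$ and $\beta$.
\end{lemma}

This is the cited theorem applied to $f/A$, with its two integer parameters of orders
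$N^k$ and $\log N$. The output is then multiplied by $A$.

\begin{lemma}[Lemma 3 of \citealp{Suzuki}]\label{lem:cover}
Let $\mathcal F$ be a set of networks on a unit cube, with fixed input and output
dimensions, within budgets $\cD,\cW,\cS,\cB\ge2$. Then
$\log\cN(\mathcal F,\delta)\lesssim\cS\cD\log(\cB\cW\cD/\delta)$ for $0<\delta\le1$.
\end{lemma}

\begin{lemma}[Girsanov's theorem]\label{lem:girsanov}
Let $\mathbb P$ and $\mathbb P'$ be the path laws, on a bounded interval, of solutions of
$dy_u=\beta_u(y)\,du+2\,dB_u$ and $dy_u=\beta'_u(y)\,du+2\,dB_u$ with initial laws $\nu$
and $\nu'$. Suppose that both drifts are progressively measurable and bounded by
$C(1+\sup_{v\le u}\|y_v\|)$. Then
\[
\KL(\mathbb P\|\mathbb P')\le\KL(\nu\|\nu')
+\frac18\,\E_{\mathbb P}\int\|\beta_u-\beta'_u\|^2\,du .
\]
\end{lemma}

See \citet[Sections 3.5 and 5.3]{KS}. Their Corollary 3.5.16 supplies the martingale
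property under linear growth. The last lemma is also standard, and we include its proof.

\begin{lemma}[Maximal inequalities]\label{lem:emp}
Let $P_k$ be the empirical law of $k$ independent draws from $P$. Let functions $f_\theta$
be indexed by a metric space $(\Theta,\varrho)$, with $|f_\theta|\le B$ and
$|f_\theta-f_{\theta'}|\le B\varrho(\theta,\theta')$ for some function $B$. Put
$h=1+\log\cN(\Theta,1/k)$.
\begin{enumerate}
\item[(a)] $\E\sup_\theta|P_kf_\theta-Pf_\theta|^2\lesssim h\,PB^2/k$.
\item[(b)] If $B$ is a constant and $Pf_\theta^2\le B\,Pf_\theta$ for all $\theta$, then
$\E\sup_\theta(Pf_\theta-2P_kf_\theta)\lesssim Bh/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Passing to a $1/k$-net changes $\sup|P_kf_\theta-Pf_\theta|$ by at most $(PB+P_kB)/k$, and
the supremum in (b) by at most $3B/k$. So we may assume $|\Theta|\le e^h$.

(a) By symmetrization, the left side is at most
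$4\,\E\max_\theta|k^{-1}\sum_i\epsilon_if_\theta(\xi_i)|^2$, where the $\xi_i$ are the draws
and the $\epsilon_i$ are independent random signs. Given the draws, each average is
sub-Gaussian with variance proxy $P_kB^2/k$. By a union bound, the maximum has conditional
second moment $O(hP_kB^2/k)$.

(b) Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, we have
$Pe^{-f_\theta/(2B)}\le1-Pf_\theta/(4B)\le e^{-Pf_\theta/(4B)}$. By independence,
\[
\E\exp\Big(\frac k{4B}(Pf_\theta-2P_kf_\theta)\Big)\le1 .
\]
Sum over $\theta$ and apply Jensen's inequality to obtain the bound $4Bh/k$.
\end{proof}

\end{document}
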